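# Kernel Learning at the Cost of a Single SVM: Sharp Bounds for Moreau-Yosida Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a conic combination of $m$ kernels from $n$ examples is a non-smooth convex problem. Bach, Lanckriet and Jordan (2004) smoothed it by Moreau-Yosida regularization and bounded the two resulting errors: a tolerance $\varepsilon_1$ on the selected kernels and a tolerance $\varepsilon_2$ on the margins. We determine the best possible form of their theorem, including the constants. After a change of normalization of the kernel weights, the margin error no longer depends on the kernels, on $n$, or on the soft margin constant. We then show that the regularized problem can be solved at a cost that is only logarithmic in the smoothing parameter. For bounded kernels and a fixed soft margin constant, an $(\varepsilon_1,\varepsilon_2)$-optimal solution is obtained from an expected $\tilde O(n/\sqrt{\varepsilon_2})$ rows of each kernel matrix, without storing the matrices. Both $m$ and $1/\varepsilon_1$ enter this count through logarithms only. Up to logarithmic factors, it matches the bound for accelerated coordinate ascent on a single support vector machine.

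## 1 Introduction

Large kernel matrices do not fit in memory. Algorithms for the support vector machine (SVM) such as sequential minimal optimization (SMO) therefore compute rows as they need them (Platt, 1998, Keerthi et al., 2001), and the number of rows computed is a natural measure of their cost. In this paper we ask how much this number must grow when the kernel is learned along with the classifier, in the sense of Lanckriet et al. (2004).

Bach et al. (2004) recast that problem as the *support kernel machine* (SKM), whose dual objective is a maximum of $m$ quadratic functions. They made the objective differentiable by Moreau-Yosida (MY) regularization. Their main theorem states that an approximate solution of the regularized problem approximately solves the SKM, provided that the regularization is weak enough. This guarantee has two limitations. The admissible regularization shrinks with the row sums of the kernel matrices, which are often of order $n$. In addition, weak regularization means high curvature, and the usual bounds for smooth optimization grow polynomially with the curvature.

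Later work addresses these limitations in part. Smoothing over the simplex (Nesterov, 2005) introduces no margin error, but its curvature still grows like $1/\varepsilon_1$. Randomized primal-dual methods (Alacaoglu et al., 2017, Hamedani et al., 2018) have cheap steps but converge at the rate typical of non-smooth problems. Prox-linear methods, which linearize the quadratics and keep the maximum, recover the rate of smooth problems (Nesterov, 2004, Drusvyatskiy and Paquette, 2019, Lezane et al., 2026), but they read every row at every iteration. Cutting-plane methods on the kernel weights (Sonnenburg et al., 2006, Usmanova et al., 2021) solve a whole sequence of single-kernel problems.

We remove both limitations. First, we replace the bounds of Bach et al. by kernel-independent ones and prove that no choice of weights improves on them. Second, we give a randomized algorithm that solves the regularized problem with only logarithmic dependence on the regularization. The first result is elementary. The second is the main technical contribution, and it improves on the worst-case row counts of all the approaches above by polynomial factors.

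Sections 2 and 3 recall the problem and its optimality conditions. Section 4 states the results and describes the algorithm, and Section 5 compares them with earlier bounds. Proofs are in the appendices.

## 2 The kernel learning problem

In this section we fix the notation and the unit of cost.

### 2.1 Support kernel machine

The data are labels $y\in\{-1,1\}^n$, positive semidefinite matrices $K_1,\dots,K_m\in\mathbb R^{n\times n}$, and positive numbers $d_1,\dots,d_m$ and $C$. Let $e$ be the vector of ones and $D(y)$ the diagonal matrix with diagonal $y$. We write

$$Q_j=d_j^{-2}D(y)K_jD(y),\qquad \langle u,v\rangle_j=u^\top Q_jv,\qquad |v|_j=\langle v,v\rangle_j^{1/2},\qquad |v|_{\max}=\max_j|v|_j .$$

With $J_j(\alpha)=\frac12|\alpha|_j^2-e^\top\alpha$, the dual of the SKM is

$$(S)\qquad \min_{\alpha\in\mathcal A}\ J(\alpha)=\max_jJ_j(\alpha),\qquad \mathcal A=\{\alpha\in\mathbb R^n:\ 0\le\alpha\le C,\ y^\top\alpha=0\}.$$

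Let $R^2=\max_{i,j}(Q_j)_{ii}$. The triangle inequality gives

$$|v|_{\max}\le R\|v\|_1\le R\sqrt n\,\|v\|_2. \tag{1}$$

### 2.2 Cost model

A *row evaluation* computes the $i$-th row of all $m$ matrices, for one index $i$. Without caching, an SMO step uses two row evaluations, whether it is applied to the regularized SKM or to the SVM with kernel $\sum_jK_j$. Arithmetic is over the reals, and $\tilde O$ hides polylogarithmic factors.

## 3 Optimality conditions

We use the stopping criterion of Bach et al. For $\alpha\in\mathcal A$, define the cone

$$\begin{aligned}\mathcal N(\alpha)&=\{s:\ s^\top(\alpha'-\alpha)\ge0\ \text{ for all }\alpha'\in\mathcal A\}\\&=\{s+by:\ b\in\mathbb R,\ s_i\ge0\text{ if }\alpha_i<C,\ s_i\le0\text{ if }\alpha_i>0\},\end{aligned}$$

and the residual $r(\alpha,g)=\min_{s\in\mathcal N(\alpha)}\|g-s\|_\infty$. The condition $r(\alpha,g)\le\varepsilon$ is the violating pair test of Keerthi et al. (2001), and it takes $O(n)$ operations to check.

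Let $\pi$ be a probability vector, representing the kernel $\sum_j\pi_jK_j/d_j^2$. The pair $(\alpha,\pi)$ is *$(\varepsilon_1,\varepsilon_2)$-optimal* for the SKM if

$$J_j(\alpha)\ge J(\alpha)-\varepsilon_1\ \text{ whenever }\pi_j>0,\qquad r\Big(\alpha,\ \sum_j\pi_jQ_j\alpha-e\Big)\le\varepsilon_2 .$$

This is condition $(OPT_4)$ of Bach et al. Since $\sum_j\pi_jJ_j$ is a convex minorant of $J$, and $\mathcal A$ has $\ell_1$-diameter at most $nC$, it implies

$$J(\alpha)-\min_{\mathcal A}J\le\varepsilon_1+nC\varepsilon_2. \tag{2}$$

## 4 Regularized support kernel machine

In this section we recall the regularized problem, determine how accurately it solves the SKM, and bound the cost of solving it.

### 4.1 Dual problem

Given MY parameters $a_j>0$, let

$$\rho_j=a_j^2/d_j^2,\qquad \rho=\max_j\rho_j,\qquad S=\sum_j1/\rho_j .$$

The regularized dual minimizes $G(\alpha)=H(\alpha)-e^\top\alpha$ over $\mathcal A$, where (Bach et al., 2004, Appendix C)

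$$H(\alpha)=\min_{\gamma\ge0}\Big\{\tfrac12\gamma^2+\tfrac12\sum_j(|\alpha|_j-\gamma)_+^2/\rho_j\Big\}.$$

A point $\alpha\in\mathcal A$ is *$\varepsilon$-optimal* for this problem if $r(\alpha,\nabla G(\alpha))\le\varepsilon$.

If $|\alpha|_{\max}>0$, there is a unique $\gamma(\alpha)>0$ for which the numbers $\lambda_j(\alpha)$ below sum to one. We set

$$\lambda_j(\alpha)=\frac1{\rho_j}\Big(\frac{|\alpha|_j}{\gamma(\alpha)}-1\Big)_+,\qquad \theta_j(\alpha)=\frac{\lambda_j(\alpha)}{1+\rho_j\lambda_j(\alpha)},\qquad \pi_j(\alpha)=\frac{\theta_j(\alpha)}{\sum_l\theta_l(\alpha)} .$$

If $|\alpha|_{\max}=0$, we take $\theta(\alpha)=0$ and $\pi(\alpha)$ uniform. Bach et al. certify optimality with the weights $\lambda(\alpha)$, which are $d_j^2\tilde\eta_j(\alpha)$ in their notation. We use $\pi(\alpha)$.

Define the compact convex set $\Theta$ and its support function $h$ by

$$\Theta=\Big\{\theta:\ 0\le\theta_j\le\frac1{1+\rho_j},\ \sum_j\frac{\theta_j}{1-\rho_j\theta_j}\le1\Big\},\qquad h(\ell)=\max_{\theta\in\Theta}\theta^\top\ell .$$

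Every $\theta\in\Theta$ satisfies $\sum_j\theta_j\le1$. Appendix A shows that $\nabla G$ is $nR^2S$-Lipschitz and that

$$H(\alpha)=\max_{\theta\in\Theta}\tfrac12\sum_j\theta_j|\alpha|_j^2,\qquad \nabla G(\alpha)=\sum_j\theta_j(\alpha)Q_j\alpha-e. \tag{3}$$

The gradient formula is due to Bach et al. Representations of regularizers through kernel weights are also standard (Micchelli and Pontil, 2005, Tomioka and Suzuki, 2010).

### 4.2 From the regularized SKM to the SKM: sharp bounds

Theorem 1 of Bach et al. states that if $\alpha$ is $\varepsilon$-optimal and $0<\varepsilon<1$, then $(\alpha,\lambda(\alpha))$ is optimal for the SKM with tolerances

$$nC\rho(2+\rho)\qquad\text{and}\qquad \varepsilon+C\max_j\Big\{\rho_j\max_i\sum_{i'}|(Q_j)_{ii'}|\Big\}. \tag{4}$$

The second tolerance can be as large as $\varepsilon+nCR^2\rho$. The next two theorems are proved in Appendix B.

**Theorem 1** *Let $\varepsilon\ge0$. If $\alpha$ is $\varepsilon$-optimal for the MY-regularized SKM, then $(\alpha,\pi(\alpha))$ is $(\varepsilon_1,\varepsilon_2)$-optimal for the SKM, with*

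$$\varepsilon_1=\frac{1+\varepsilon}{2(1+\rho)}\,nC\rho(2+\rho),\qquad \varepsilon_2=\varepsilon+(1+\varepsilon)\rho .$$

Neither bound involves the kernels. Compared with (4), the first is smaller by a factor of about two, and in the second a factor as large as $nCR^2$ is replaced by $1+\varepsilon$. The weights $\pi(\alpha)$ and $\lambda(\alpha)$ select the same support kernels, so the new value of $\varepsilon_1$ holds for both.

**Theorem 2** *Fix $C>0$, $\rho>0$, $\varepsilon\ge0$ and $n$ divisible by four, and let $\varepsilon_1,\varepsilon_2$ be as in Theorem 1. Each of the following holds for some instance with $m\le2$ and all $\rho_j=\rho$, at some $\varepsilon$-optimal point $\alpha$.*

*(a) No weights achieve a second tolerance smaller than $\varepsilon_2$.*

*(b) For prescribed $\varepsilon_1'<\varepsilon_1$ and $\varepsilon_2'<\infty$, no weights make $\alpha$ $(\varepsilon_1',\varepsilon_2')$-optimal.*

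*(c) The residual for the weights $\lambda(\alpha)$ exceeds any prescribed number.*

Both constants in Theorem 1 are therefore optimal, and a kernel-independent bound is impossible with the original weights.

### 4.3 Solving the regularized SKM: complexity bounds

By Theorem 2(b), an a priori guarantee of tolerance $\varepsilon_1$ requires $\rho\le2\varepsilon_1/(nC)$. Weak regularization thus cannot be avoided. We now show that it costs only a logarithmic factor (see Appendices C and D for the proof).

**Theorem 3** *Let $0<\varepsilon\le1$ and $\rho\le1$, and set*

$$\kappa=1+CR^2/\varepsilon,\qquad \Lambda=1+\log m,\qquad \Gamma=2^{14}n^2\kappa S/\varepsilon .$$

*The algorithm of Figure 1 stops almost surely and returns an $\varepsilon$-optimal solution of the MY-regularized SKM. The expected number of row evaluations is*

$$O\big(n\sqrt{\kappa\Lambda}\,\log\Gamma\big).$$

*The algorithm stores $O(mn+m^2)$ numbers and performs an expected $\tilde O\big(\sqrt\kappa\,(mn^2+m^2n^{3/2}+m^4n^{1/2})\big)$ arithmetic operations.*

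No assumption is made on the rank of the kernels, on uniqueness of the solution, or on strict complementarity. For $m\le\sqrt n$ the arithmetic is $\tilde O(mn^2\sqrt\kappa)$, the same order as the bound on the number of kernel entries read.

**Corollary 4** *Let $\varepsilon_1>0$ and $0<\varepsilon_2\le1$. Choose $\varepsilon=\varepsilon_2/2$ and $a_j^2=\rho d_j^2$, where $\rho=\frac13\min\{\varepsilon_2,\,2\varepsilon_1/(nC)\}$. The algorithm then yields an $(\varepsilon_1,\varepsilon_2)$-optimal pair $(\alpha,\pi(\alpha))$ for the SKM after an expected*

$$O\Big(n\sqrt{(1+CR^2/\varepsilon_2)(1+\log m)}\ \log\frac{mn(1+CR^2)}{\rho}\Big)$$

*row evaluations.*

This follows from Theorems 1 and 3, because $1+\varepsilon\le3/2$ and $2+\rho\le2(1+\rho)$.

### 4.4 A minimization algorithm

Let $\sigma=\varepsilon/(2C)$ and

$$\psi(z)=\tfrac\sigma2\|z\|_2^2-e^\top z,\qquad F=H+\psi .$$

The function $F$ is $\sigma$-strongly convex, and its gradient is Lipschitz with constant $L=\sigma+nR^2S$. The added quadratic corresponds to the usual smoothing of the hinge loss (Shalev-Shwartz and Zhang, 2016). The remaining parameters are

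$$\tau=\frac1{12\sqrt{n\kappa}},\qquad c=\frac\sigma{3\tau},\qquad p=\min\{1,\sqrt{\Lambda/n}\},\qquad T=\Big\lceil\frac2\tau\log\Gamma\Big\rceil,$$

$$A_k=(1+\tau)^k,\qquad \nu_k^2=\frac{nC}{\tau\Lambda A_k},\qquad \delta=\frac{nC}{A_T}.$$

They satisfy

$$\tau\le\tfrac1{12},\qquad \tau\le\tfrac p2,\qquad 72\,nR^2\tau^2\le\sigma,\qquad \tau T\ge1. \tag{5}$$

---

**Input:** access to the rows of $Q_1,\dots,Q_m$; $y$, $C$, $(\rho_j)$, $\varepsilon$.

**Algorithm:** Set $x_0=w_0=u_0=z_0=\bar z_0=0$. For $k=0,\dots,T-1$:

1. Let $v_k=(w_k+2\tau u_k)/(1+2\tau)$. Let $\ell_k(z)\in\mathbb R^m$ have entries $\ell_{jk}(z)=\langle v_k,z\rangle_j-\frac12|v_k|_j^2$.

2. Let $z(\theta)$ denote the minimizer over $z\in\mathcal A$ of
$$P_k(z,\theta)=\theta^\top\ell_k(z)+\psi(z)+\tfrac c2\|z-z_k\|_2^2+\tfrac{cp}2\|z-\bar z_k\|_2^2 .$$
Find $\theta\in\Theta$ with $h(\ell_k(z(\theta)))\le\theta^\top\ell_k(z(\theta))+\delta$, and set $z_{k+1}=z(\theta)$.

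3. Let $\Delta_k=z_{k+1}-\bar z_k$ and $b_k=1+\lfloor R^2\|\Delta_k\|_1^2/\nu_k^2\rfloor$. Draw $b_k$ independent indices $i_t$ from the distribution $|\Delta_{k,i}|/\|\Delta_k\|_1$. With $\mathbf 1_i$ the $i$-th basis vector, set
$$u_{k+1}=\bar z_k+\frac{\|\Delta_k\|_1}{b_k}\sum_{t=1}^{b_k}\operatorname{sign}(\Delta_{k,i_t})\,\mathbf 1_{i_t}.$$
If $\Delta_k=0$, set $u_{k+1}=\bar z_k$.

4. Set $x_{k+1}=\dfrac{x_k+\tau z_{k+1}}{1+\tau}$ and $w_{k+1}=\dfrac{w_k+2\tau u_{k+1}}{1+2\tau}$.

5. Independently, with probability $p$, set $\bar z_{k+1}=z_{k+1}$. Otherwise set $\bar z_{k+1}=\bar z_k$.

**Output:** Let $\alpha$ be the Euclidean projection of $x_T-\nabla F(x_T)/L$ on $\mathcal A$. Return $\alpha$ if it is $\varepsilon$-optimal, and start again otherwise.

*Figure 1: Minimization of the MY-regularized SKM.*

---

Like SMO, the algorithm keeps kernel-vector products in memory and updates them row by row. It maintains $Q_jw_k$, $Q_ju_k$ and $Q_j\bar z_k$ for all $j$. Steps 1, 2 and 4 then need no row evaluation, step 3 needs at most $\min\{b_k,n\}$, and a change of the anchor $\bar z_k$ needs $n$. Unlike SMO, it performs no line search on $G$.

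Several ingredients are borrowed. Steps 1 and 2 form a prox-linear step (Nesterov, 2004), solved in the space of weights as in Lezane et al. (2026). The randomly refreshed anchor comes from variance reduction (Johnson and Zhang, 2013, Kovalev et al., 2020). Sampling from the difference $\Delta_k$ and pulling the iterate toward the anchor follow Carmon et al. (2019) and Alacaoglu and Malitsky (2022).

The new element is step 4. Sampling noise has mean zero for each kernel, but not after a maximum over kernels is taken, so it would normally cause a first-order error. We let the noisy average $w_k$ move *twice as fast* as the exact average $x_k$. This produces a negative multiple of $|w_k-x_k|_j^2$ in the analysis of every kernel $j$, whatever its weight. That term absorbs the first-order noise, by an exponential martingale argument of the kind used by Kakade and Tewari (2008) and Liang et al. (2015).

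## 5 Comparison with earlier bounds

Bach et al. prove finite convergence and give no rate. To compare with later methods, fix $CR^2$ and ask for $J(\alpha)-\min_{\mathcal A}J\le nC\omega$. By (2), it suffices to take $\varepsilon_1=nC\omega/2$ and $\varepsilon_2=\omega/2$ in Corollary 4.

The other entries of Figure 2 are our specializations of general worst-case bounds to the model of Section 2.2. They use the squared diameter $nC^2$, the coordinate curvature $R^2$ and the global curvature $nR^2$. In favor of the earlier methods, we ignore the cost of the constraint $y^\top\alpha=0$ and any dependence on $m$ in the first line.

| Method | Row evaluations |
|---|---|
| Smoothing with accelerated coordinate steps, or randomized primal-dual steps (Nesterov, 2005, Alacaoglu et al., 2017, Hamedani et al., 2018) | $n/\omega$ |
| Accelerated prox-linear steps (Nesterov, 2004, Drusvyatskiy and Paquette, 2019, Lezane et al., 2026) | $n^{3/2}/\sqrt\omega$ |
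| Cutting planes on the weights (Vaidya, 1996, Usmanova et al., 2021), with an accelerated coordinate solver for each SVM | $mn/\sqrt\omega$ |
| **Corollary 4** | $n/\sqrt\omega$ |
| A single SVM without bias (Shalev-Shwartz and Zhang, 2016) | $n/\sqrt\omega$ |

*Figure 2: Worst-case bounds, up to logarithmic factors.*

Interior point methods and the restarted method of Aybat and Wang (2026) depend only logarithmically on $1/\omega$, but they are not directly comparable. The former store $n\times n$ matrices, and the rate of the latter depends on a metric subregularity constant of the instance.

## 6 Conclusion

We have found the exact worst-case accuracy with which the MY-regularized SKM solves the SKM, and shown that weak regularization costs only a logarithmic factor. As a result, learning the kernel obeys the same bound on row evaluations as accelerated training of one SVM, up to logarithms. We do not prove that this bound is optimal, and we have not tested the algorithm numerically. For $m>\sqrt n$ the row bound still holds, but our bound on the arithmetic is dominated by step 2. A faster solver for that step would be useful.

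## Appendix A. Properties of $G(\alpha)$

The elements of $\Theta$ are exactly the vectors with entries $\theta_j=\lambda_j/(1+\rho_j\lambda_j)$, where $\lambda\ge0$ and $\sum_j\lambda_j\le1$. For $\gamma\ge0$ we have $|\alpha|_j\le\gamma+(|\alpha|_j-\gamma)_+$. If $\lambda_j>0$, then $1/\theta_j=1/\lambda_j+\rho_j$, and the Cauchy-Schwarz inequality gives

$$\theta_j|\alpha|_j^2\le\lambda_j\gamma^2+(|\alpha|_j-\gamma)_+^2/\rho_j .$$

This also holds when $\lambda_j=0$. Summing over $j$ and minimizing over $\gamma$ shows that $\frac12\sum_j\theta_j|\alpha|_j^2\le H(\alpha)$. If $|\alpha|_{\max}>0$, the displayed inequality is an equality for every $j$ at $\gamma(\alpha)$ and $\lambda(\alpha)$. If $|\alpha|_{\max}=0$, then $H(\alpha)=0$. This proves the first formula in (3), with the maximum attained at $\theta(\alpha)$.

Next, $(|\alpha|_j-\gamma)_+$ is the distance from $Q_j^{1/2}\alpha$ to the ball of radius $\gamma$. Hence

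$$H(\alpha)=\min_{f_1,\dots,f_m\in\mathbb R^n}\Big\{\tfrac12\max_j\rho_j\|f_j\|_2^2+\tfrac12\sum_j\|\rho_j^{-1/2}Q_j^{1/2}\alpha-f_j\|_2^2\Big\}.$$

This is the Moreau envelope of a convex function, which has a $1$-Lipschitz gradient, composed with a linear map. So $H$ is differentiable, and $\nabla H$ is Lipschitz with constant $\|\sum_jQ_j/\rho_j\|\le nR^2S$.

Finally, the quadratic $\frac12\sum_j\theta_j(\alpha)|\cdot|_j^2$ lies below $H$ and touches it at $\alpha$. The two gradients therefore agree at $\alpha$, which proves the second formula in (3).

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Upper bounds

If $|\alpha|_{\max}=0$, then $Q_j\alpha=0$ and $J_j(\alpha)=J(\alpha)$ for all $j$, so the pair is $(0,\varepsilon)$-optimal. Assume now that $|\alpha|_{\max}>0$. We omit the argument $\alpha$.

Let $\Sigma=\sum_j\theta_j$. Since $\lambda$ is a probability vector, $1/(1+\rho)\le\Sigma\le1$. By (3),

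$$\sum_j\pi_jQ_j\alpha-e=\frac1\Sigma\nabla G+\Big(\frac1\Sigma-1\Big)e .$$

As $\mathcal N(\alpha)$ is a cone, the residual of this vector is at most $\varepsilon/\Sigma+1/\Sigma-1\le\varepsilon_2$.

We turn to $\varepsilon_1$. Since $0\in\mathcal A$, every $s\in\mathcal N(\alpha)$ satisfies $s^\top\alpha\le0$. Hence $\alpha^\top\nabla G\le\varepsilon e^\top\alpha$. On the support of $\lambda$ we have $|\alpha|_j=\gamma(1+\rho_j\lambda_j)$, so

$$\gamma^2\Big(1+\sum_j\rho_j\lambda_j^2\Big)=\sum_j\theta_j|\alpha|_j^2\le(1+\varepsilon)e^\top\alpha\le(1+\varepsilon)nC .$$

Let $l$ maximize $|\alpha|_l$, and put $t=\rho_l\lambda_l\in(0,\rho]$. Then $\sum_j\rho_j\lambda_j^2\ge t^2/\rho$. If $\pi_j>0$, then $|\alpha|_j>\gamma$, and therefore

$$J-J_j\le\tfrac12\gamma^2\big((1+t)^2-1\big)\le\frac{(1+\varepsilon)nC}2\cdot\frac{t(2+t)}{1+t^2/\rho}.$$

The derivative of the last fraction has the sign of $1+t-t^2/\rho$, which is positive on $[0,\rho]$. Its value at $t=\rho$ gives $\varepsilon_1$. This proves Theorem 1. ∎

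### B.2 Lower bounds

Choose $y,f\in\{-1,1\}^n$ so that $e,y,f$ are mutually orthogonal. Let $\alpha=te$ with $0<t<C$. Then $\alpha\in\mathcal A$ and $\mathcal N(\alpha)=\mathbb Ry$. Taking inner products with $e$ and with $f$ shows that, for real $X$ and $Y$,

$$r(\alpha,Xe+Yf)\ge\max\{|X|,|Y|\},$$

with equality when $Y=0$. We specify the matrices $Q_j$, and take $d_j=1$ and $K_j=D(y)Q_jD(y)$.

For (a), let $m=1$ and $Q_1=(1+\varepsilon)(1+\rho)ee^\top/(nt)$. Then $\theta_1=1/(1+\rho)$ and $\nabla G(\alpha)=\varepsilon e$, so $\alpha$ is $\varepsilon$-optimal. The only possible weight is $\pi_1=1$, and $Q_1\alpha-e=\varepsilon_2e$.

For (b) and (c), let $m=2$, $\lambda_1\in(\frac12,1)$, $\lambda_2=1-\lambda_1$ and $B>0$. Define

$$\theta_j=\frac{\lambda_j}{1+\rho\lambda_j},\qquad \gamma^2=\frac{(1+\varepsilon)nt}{1+\rho(\lambda_1^2+\lambda_2^2)},\qquad \gamma_j=\gamma(1+\rho\lambda_j),$$

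$$Q_j=g_jg_j^\top,\qquad g_j=\frac{\gamma_j}{nt}\,e+\frac{(-1)^{j-1}B}{\theta_j\gamma_j}\,f .$$

Then $|\alpha|_j=\gamma_j$, so $\gamma$, $\lambda$ and $\theta$ are the quantities attached to $\alpha$ in Section 4.1. Moreover,

$$Q_j\alpha=\frac{\gamma_j^2}{nt}\,e+\frac{(-1)^{j-1}B}{\theta_j}\,f .$$

Since $\sum_j\theta_j\gamma_j^2=(1+\varepsilon)nt$, we again have $\nabla G(\alpha)=\varepsilon e$.

As $t\to C$ and $\lambda_1\to1$, the difference $J_1-J_2=\frac12(\gamma_1^2-\gamma_2^2)$ tends to $\varepsilon_1$. Fix $t$ and $\lambda_1$ so that it exceeds $\varepsilon_1'$. The first optimality condition then forces the weights $(1,0)$, whose residual is at least $B/\theta_1$. For the weights $\lambda$, the coefficient of $f$ is $B\rho(\lambda_1-\lambda_2)$. Taking $B$ large proves (b) and (c). ∎

## Appendix C. Analysis of the main loop

Let $\alpha^*$ minimize $F$ on $\mathcal A$, and let $F^*=F(\alpha^*)$. The points $z_k$, $\bar z_k$ and $x_k$ lie in $\mathcal A$. This appendix proves the following estimate, which controls both the error and the number of samples.

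**Proposition 5** *One run of the loop in Figure 1 satisfies*

$$A_T\,\mathbb E[F(x_T)-F^*]+\frac{\sigma p}6\sum_{k<T}A_k\,\mathbb E\|\Delta_k\|_2^2\le180\,nC\tau T .$$

We first bound the sampling noise, then prove a deterministic inequality for each kernel, and finally combine the kernels. Write $\xi_k=u_k-z_k$, so that $\xi_0=0$. Let $\mathbb E_k$ denote expectation conditional on everything up to and including step 2 of iteration $k$.

### C.1 Sampling noise

**Lemma 6** *For every $j$ and every vector $D$ determined before step 3 of iteration $k$,*

$$\mathbb E_k\exp\langle D,\xi_{k+1}\rangle_j\le\exp\big(\tfrac12\nu_k^2|D|_j^2\big),\qquad \mathbb E_k|\xi_{k+1}|_{\max}^2\le6\Lambda\nu_k^2 .$$

*Proof.* Let $B=R\|\Delta_k\|_1$, so that $B^2/b_k\le\nu_k^2$. The claims are trivial if $B=0$. Otherwise $\xi_{k+1}=b_k^{-1}\sum_t(\zeta_t-\Delta_k)$, where the $\zeta_t$ are conditionally independent, have mean $\Delta_k$, and satisfy $|\zeta_t|_j\le B$. Since $|\langle D,\zeta_t\rangle_j|\le B|D|_j$, Hoeffding's lemma gives the first claim.

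By independence, $\mathbb E_k|\xi_{k+1}|_j^2\le B^2/b_k\le\nu_k^2$. Changing one draw changes $|\xi_{k+1}|_j$ by at most $2B/b_k$. By McDiarmid's inequality and a union bound, $X=(|\xi_{k+1}|_{\max}-\nu_k)_+$ satisfies, conditionally,

$$\Pr(X^2>t)\le\min\{1,\ m\exp(-t/(2\nu_k^2))\}.$$

Integration gives $\mathbb E_kX^2\le2\Lambda\nu_k^2$. Hence $\mathbb E_k|\xi_{k+1}|_{\max}^2\le2\nu_k^2+4\Lambda\nu_k^2\le6\Lambda\nu_k^2$. ∎

### C.2 One iteration, one kernel

Let $\chi=2\tau/(1+2\tau)$, $D_k=w_k-x_k$ and $D_k^\circ=D_{k+1}-\chi\xi_{k+1}$. The vector $D_k^\circ$ is determined before step 3, because

$$D_k^\circ=\frac{w_k+2\tau z_{k+1}}{1+2\tau}-\frac{x_k+\tau z_{k+1}}{1+\tau}.$$

Define

$$\begin{aligned}\Phi_{jk}&=\tfrac12|x_k|_j^2+\tfrac12|D_k|_j^2,\\ Y_{jk}&=(2-\chi)\langle D_k^\circ,\xi_{k+1}\rangle_j-\tfrac12|D_k^\circ|_j^2,\\ N_k&=12nR^2\|z_{k+1}-z_k\|_2^2+16|\xi_{k+1}|_{\max}^2+12|\xi_k|_{\max}^2 .\end{aligned}$$

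**Lemma 7** *For all $j$ and $k$,*

$$(1+\tau)\Phi_{j,k+1}-\Phi_{jk}\le\tau\ell_{jk}(z_{k+1})+\tau Y_{jk}+\tau^2N_k .$$

*Proof.* We omit $j$, and write $x,w,z,D,\xi$ for the vectors with index $k+1$. Step 4 says that $x-x_k=\tau(z-x)$ and $w-w_k=2\tau(z+\xi-w)$. Hence

$$D-D_k=\tau(z-x-2D+2\xi).$$

Expanding the squares gives

$$\tfrac12|x|^2-\tfrac12|x_k|^2=\tau\langle x,z-x\rangle-\tfrac{\tau^2}2|z-x|^2,$$

$$\tfrac12|D|^2-\tfrac12|D_k|^2\le\tau\langle D,z-x-2D+2\xi\rangle .$$

Add these two relations, and add $\tau\Phi_{k+1}$ to both sides. Using $x+D=w$ and $\frac12|x|^2-\langle w,x\rangle=\frac12|D|^2-\frac12|w|^2$, we obtain

$$(1+\tau)\Phi_{k+1}-\Phi_k\le\tau\Big(\langle w,z\rangle-\tfrac12|w|^2-|D|^2+2\langle D,\xi\rangle\Big)-\tfrac{\tau^2}2|z-x|^2. \tag{6}$$

Let $g=w-v_k=\chi(u_{k+1}-u_k)$. Then

$$\langle w,z\rangle-\tfrac12|w|^2=\ell_k(z)+\langle g,z-x\rangle-\langle g,D\rangle+\tfrac12|g|^2 .$$

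The two cross terms satisfy

$$\tau\langle g,z-x\rangle\le\tfrac12|g|^2+\tfrac{\tau^2}2|z-x|^2,\qquad -\tau\langle g,D\rangle\le\tfrac\tau2|g|^2+\tfrac\tau2|D|^2 .$$

Since $\frac12+\tau\le1$, the right side of (6) is therefore at most

$$\tau\ell_k(z)+\tau\big(2\langle D,\xi\rangle-\tfrac12|D|^2\big)+|g|^2 .$$

Substituting $D=D_k^\circ+\chi\xi$ and using $\chi\le2\tau$ gives $2\langle D,\xi\rangle-\frac12|D|^2\le Y_k+4\tau|\xi|^2$. Finally, $u_{k+1}-u_k=(z_{k+1}-z_k)+\xi_{k+1}-\xi_k$, so (1) gives

$$|g|^2\le12\tau^2\big(nR^2\|z_{k+1}-z_k\|_2^2+|\xi_{k+1}|^2+|\xi_k|^2\big).$$

These bounds combine to give the lemma. ∎

### C.3 Proof of Proposition 5

**Combining the kernels.** Let $M_j=\sum_{k<T}\tau A_kY_{jk}$ and $M=\max\{0,M_1,\dots,M_m\}$. Multiply Lemma 7 by $A_k$ and sum over $k$. Since $\Phi_{j0}=0$,

$$\tfrac12A_T|x_T|_j^2\le\sum_{k<T}\tau A_k\ell_{jk}(z_{k+1})+M+\tau^2\sum_{k<T}A_kN_k .$$

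Multiply by $\theta_j$, sum over $j$, and maximize over $\theta\in\Theta$ using (3). The last two terms are nonnegative and $\sum_j\theta_j\le1$, so they do not increase. By convexity and $\psi(0)=0$, we also have $A_T\psi(x_T)\le\sum_{k<T}\tau A_k\psi(z_{k+1})$. Therefore

$$A_TF(x_T)\le\sum_{k<T}\tau A_k\big[h(\ell_k(z_{k+1}))+\psi(z_{k+1})\big]+M+\tau^2\sum_{k<T}A_kN_k. \tag{7}$$

We bound the expectation of each of the three terms.

**The martingale term.** By Lemma 6,

$$\mathbb E_k\exp\frac{Y_{jk}}{4\nu_k^2}\le\exp\Big(\frac{(2-\chi)^2|D_k^\circ|_j^2}{32\nu_k^2}-\frac{|D_k^\circ|_j^2}{8\nu_k^2}\Big)\le1 .$$

The definition of $\nu_k$ gives $\sum_kY_{jk}/(4\nu_k^2)=\Lambda M_j/(4nC)$. Successive conditioning thus yields $\mathbb E\exp(\Lambda M_j/(4nC))\le1$ for each $j$, and hence $\mathbb E\exp(\Lambda M/(4nC))\le m+1$. By Jensen's inequality and $\log(m+1)\le\Lambda$,

$$\mathbb EM\le4nC. \tag{8}$$

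**The second-order term.** By Lemma 6,

$$A_k\,\mathbb E\big[16|\xi_{k+1}|_{\max}^2+12|\xi_k|_{\max}^2\big]\le6\big(16+12(1+\tau)\big)\frac{nC}\tau\le174\,\frac{nC}\tau .$$

Together with (5), this gives

$$\tau^2\sum_{k<T}A_k\,\mathbb EN_k\le\frac\sigma6\sum_{k<T}A_k\,\mathbb E\|z_{k+1}-z_k\|_2^2+174\,nC\tau T. \tag{9}$$

**The prox-linear term.** Let $\theta$ be the vector found in step 2. By strong convexity,

$$P_k(z_{k+1},\theta)+\tfrac12(\sigma+c+cp)\|z_{k+1}-\alpha^*\|_2^2\le P_k(\alpha^*,\theta).$$

Since $\ell_{jk}(\alpha^*)\le\frac12|\alpha^*|_j^2$, we have $\theta^\top\ell_k(\alpha^*)\le H(\alpha^*)$. Put $Z_k=\mathbb E\|z_k-\alpha^*\|_2^2$ and $U_k=\mathbb E\|\bar z_k-\alpha^*\|_2^2$. The condition in step 2 now gives

$$\begin{aligned}\mathbb E\big[h(\ell_k(z_{k+1}))+\psi(z_{k+1})\big]\le{}&F^*+\delta-\tfrac c2\,\mathbb E\|z_{k+1}-z_k\|_2^2-\tfrac{cp}2\,\mathbb E\|\Delta_k\|_2^2\\&+\tfrac12\big[cZ_k+cpU_k-(\sigma+c+cp)Z_{k+1}\big].\end{aligned} \tag{10}$$

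Let $\beta=cp/(p-\tau+\tau p)$ and $\Psi_k=cZ_k+\beta U_k$. By (5), $0<\beta\le2c$, so $\tau(c+\beta)\le\sigma$. Step 5 gives $U_{k+1}=(1-p)U_k+pZ_{k+1}$, and hence

$$\Psi_k-(1+\tau)\Psi_{k+1}=cZ_k+cpU_k-\big(c+cp+\tau(c+\beta)\big)Z_{k+1}.$$

This is at least the last bracket in (10). After multiplication by $\tau A_k$ and summation over $k$, the last line of (10) therefore contributes at most $\frac\tau2\Psi_0\le\frac\sigma2\|\alpha^*\|_2^2$.

**Summation.** Insert (8), (9) and (10) in (7), using $\sum_{k<T}\tau A_k=A_T-1$ and $\tau c/2=\sigma/6$. The terms in $\|z_{k+1}-z_k\|_2^2$ cancel. The left side of Proposition 5 is then at most

$$-F^*+\tfrac\sigma2\|\alpha^*\|_2^2+A_T\delta+4nC+174\,nC\tau T .$$

Here $-F^*+\frac\sigma2\|\alpha^*\|_2^2=e^\top\alpha^*-H(\alpha^*)\le nC$, and $A_T\delta=nC$. Since $\tau T\ge1$, the proposition follows. ∎

## Appendix D. Proof of Theorem 3

We show that a run succeeds with probability at least $1/2$, and then bound its expected cost. Runs are independent, so the expected total cost is at most twice that of one run.

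**Probability of success.** By (5), $A_T\ge\exp(12\tau T/13)$. Also $t\le\exp(2t/5)$ for all $t>0$. Hence $A_T/(\tau T)\ge\exp(\tau T/2)\ge\Gamma$. Since $S\ge1$, we have $CL\le\varepsilon n\kappa S$. Proposition 5 gives

$$\mathbb E[F(x_T)-F^*]\le\frac{180\,nC}\Gamma\le\frac{\varepsilon^2}{64L}.$$

By Markov's inequality, $F(x_T)-F^*\le\varepsilon^2/(32L)$ with probability at least $1/2$.

Suppose that this event occurs. The final projected gradient step satisfies

$$\tfrac L2\|\alpha-x_T\|_2^2\le F(x_T)-F(\alpha)\le F(x_T)-F^*,$$

so $\|\alpha-x_T\|_2\le\varepsilon/(4L)$. The optimality condition of the projection says that $s=\nabla F(x_T)+L(\alpha-x_T)$ belongs to $\mathcal N(\alpha)$. Since $\nabla G(\alpha)=\nabla F(\alpha)-\sigma\alpha$,

$$\|\nabla G(\alpha)-s\|_\infty\le\sigma C+2L\|\alpha-x_T\|_2\le\varepsilon .$$

Thus $\alpha$ is $\varepsilon$-optimal.

**Row evaluations.** Since $F(x_T)\ge F^*$, Proposition 5 and (5) give

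$$\mathbb E\sum_{k<T}b_k\le T+\frac{R^2\tau\Lambda}C\sum_{k<T}A_k\,\mathbb E\|\Delta_k\|_2^2\le T+\frac{1080\,nR^2\tau^2\Lambda T}{\sigma p}\le T\Big(1+\frac{15\Lambda}p\Big).$$

Changes of the anchor use $npT$ rows in expectation, and the output stage uses $2n$. If $\Lambda\le n$, the total is at most $17T\sqrt{n\Lambda}+2n$. If $\Lambda>n$, the same bound holds because no iteration uses more than $2n$ rows. As $T=O(\sqrt{n\kappa}\log\Gamma)$, this is the stated bound.

**Implementation of step 2.** The point $z(\theta)$ is the projection on $\mathcal A$ of

$$\frac{cz_k+cp\,\bar z_k+e-\sum_j\theta_jQ_jv_k}{\sigma+c+cp}.$$

It can be computed from the stored products in $O(mn+n\log n)$ operations, by sorting the breakpoints of the multiplier of $y^\top z=0$. The function $\varphi(\theta)=P_k(z(\theta),\theta)$ is concave and differentiable, with gradient $\ell_k(z(\theta))$. Step 2 thus asks for a $\theta$ such that

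$$\max_{\theta'\in\Theta}\nabla\varphi(\theta)^\top(\theta'-\theta)\le\delta .$$

Step 3 ensures $\|u_k\|_1\le2nC$, and so $\|v_k\|_1\le2nC$. Consequently $\|Q_jv_k\|_2\le2n^{3/2}CR^2$, and $|\varphi(\theta)-\varphi(0)|\le4n^2C^2R^2$ on $\Theta$. Projections are nonexpansive. So for $\theta,\theta'\in\Theta$, the derivative of $t\mapsto\varphi(\theta+t(\theta'-\theta))$ is Lipschitz with constant

$$B=\delta+16n^3C^2R^4/\sigma .$$

If $\theta$ fails the condition of step 2, a move with $t=\delta/B\le1$ increases $\varphi$ by more than $\delta'=\delta^2/(2B)$. It therefore suffices to maximize $\varphi$ on $\Theta$ to accuracy $\delta'$.

We use the following result of Vaidya (1996); see also Bubeck (2015, Section 2.3). Suppose that a convex body in $\mathbb R^m$ has a separation oracle, lies in a known ball of radius $r_1$, and contains a ball of radius $r_0$. Suppose that a convex function on it has a first-order oracle and takes values in $[-B_0,B_0]$. Then a feasible $\delta'$-minimizer can be found with $\tilde O(m)$ oracle calls, $\tilde O(m^4)$ further operations and $O(m^2)$ memory. The hidden factors are polylogarithmic in $m$, $r_1/r_0$ and $B_0/\delta'$.

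We apply this to $\varphi(0)-\varphi$. Since $\rho\le1$, we have $[0,1/(m+1)]^m\subset\Theta\subset[0,1]^m$. The defining inequalities of $\Theta$ give a separation oracle of cost $O(m)$. Also $m\le S\le\Gamma$, $CR^2\le\kappa$ and $A_T\le2\Gamma^2$, so $B_0/\delta'\le\Gamma^{O(1)}$. Step 2 therefore takes $\tilde O(m^2n+m^4)$ operations.

**Arithmetic and memory.** Each row evaluation leads to $O(mn)$ operations on the stored products, and the rest of an iteration takes $\tilde O(mn+b_k)$. Given the products $Q_j\alpha$, the gradient $\nabla G(\alpha)$ takes $O(mn+m\log m)$ operations (Bach et al., 2004, Appendix C). Summing over the $T$ iterations gives the stated operation count. Rows are processed one at a time, so the memory used is $O(mn+m^2)$. ∎
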